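\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{bm}
\usepackage{cite}
\usepackage[margin=25mm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\BQP}{\textup{BQP}}
\newcommand{\QAP}{\textup{QAP}}
\newcommand{\id}{\textup{id}}

\begin{document}
\title{Quadratic assignment and Boolean quadratic polytopes
as faces of subgraph isomorphism polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let $\QAP(k)$ be the quadratic assignment polytope and $\BQP(k)$ the Boolean quadratic polytope.
Let $\phi_n=P((n-2,2))$ be the Young polytope whose vertices describe the action of $S_n$ on the edges of $K_n$.
In 2017, answering a question of Onn, Maksimenko showed that $\QAP(k)$ is not isomorphic to $\phi_k$.
He also realized $\BQP(k)$ as a face of $\phi_{2k}$ and announced the same for $\QAP(k)$.

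We prove that, for $k\ge 8$, the polytope $\QAP(k)$ is isomorphic to a face of $\phi_n$ if and only if $n\ge 2k-2$.
For $k\ge4$, the polytope $\BQP(k)$ is isomorphic to a face of $\phi_n$ if and only if $n\ge 2k$.
Both statements hold for combinatorial as well as affine isomorphism.
In contrast, as $n\to\infty$, some face of $\phi_n$ can be projected onto $\BQP(m)$ with $m=(1-o(1))\log_2 n!$, and $\phi_n$ has a 3-neighborly face with $(n!)^{1-o(1)}$ vertices.
\end{abstract}

\emph{The Boolean quadratic polytope} and \emph{the quadratic assignment polytope} have the vertex sets
\[
\BQP(k)=\{\bm{x}\otimes\bm{x} \mid \bm{x}\in\{0,1\}^k\},
\qquad
\QAP(k)=\{\bm{y}\otimes\bm{y} \mid \bm{y}\in\mathcal{P}_k\},
\]
where $\mathcal{P}_k$ consists of the permutation matrices of order $k$.
A polytope and its vertex set will be denoted by the same symbol.
Two polytopes are \emph{isomorphic} if their face lattices are isomorphic, and \emph{affinely isomorphic} if there is an affine bijection between them.
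A \emph{projection} is an arbitrary affine image.

A polytope is \emph{3-neighborly} if any three of its vertices are the vertex set of a face.
Deza, Laurent and Poljak~\cite{Deza:1992} established this property for $\BQP(k)$.
It is inherited by $\QAP(k)$, which is a face of $\BQP(k^2)$ (see~\cite{Kaibel:1997} or~\cite[Theorem~1]{Maksimenko:2017}).

For $n\ge3$, the group $S_n$ acts on the $\binom n2$ edges of the complete graph $K_n$.
The $n!$ permutation matrices of this action are the vertices of \emph{the Young polytope} $\phi_n=P((n-2,2))$, studied in~\cite{Onn:1993}.
Onn~\cite{Onn:2009} observed that the subgraph isomorphism problem reduces to linear optimization over either of $\QAP(n)$ and $\phi_n$, and asked if these polytopes are isomorphic.

Maksimenko~\cite{Maksimenko:2017} gave a negative answer by showing that $\phi_n$ is not 3-neighborly.
He also proved that $\BQP(k)$ is affinely isomorphic to a face of $\phi_{2k}$, which makes $\QAP(k)$ a face of $\phi_{2k^2}$.
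The abstract of~\cite{Maksimenko:2017} states further that $\QAP(k)$ is a face of $P((2k-2,2))=\phi_{2k}$, although the text does not return to this claim.
With this claim, the least $n$ for which $\phi_n$ has a face isomorphic to $\QAP(k)$ lies between $k+1$ and $2k$.
We know of no later improvement of these bounds.
Our main result improves both of them, and for $k\ge8$ the new bounds coincide.

\begin{theorem}
\label{thm:qap}
\textup{(a)} For $k\ge3$ and $n\ge 2k-2$, the polytope $\QAP(k)$ is affinely isomorphic to a face of $\phi_n$.
In particular, it is a face of $\phi_{2k-2}=P((2k-4,2))$.

\textup{(b)} For $k\ge8$ and $n<2k-2$, no face of $\phi_n$ is isomorphic to $\QAP(k)$.
\end{theorem}

For $k=3$, the conclusion of (b) follows from~\cite{Maksimenko:2017}.
We leave it open for $4\le k\le7$.
The construction in (a) starts from the star-transformation of J\"unger and Kaibel~\cite{Junger:2001}, which discards the last row and column of a permutation matrix.

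For Boolean quadratic polytopes we settle all values of $k$.
The embedding from~\cite{Maksimenko:2017} is optimal with exactly two exceptions.

\begin{theorem}
\label{thm:bqp}
Put $n_2=3$, $n_3=4$, and $n_k=2k$ for $k\ge4$.
For $k\ge2$ and $n\ge3$, the polytope $\BQP(k)$ is isomorphic to a face of $\phi_n$ if and only if $n\ge n_k$.
In this case the isomorphism can be chosen affine.
\end{theorem}

The analogous question for faces of Birkhoff polytopes was studied by Paffenholz~\cite{Paffenholz:2015}.
There all faces are described by bipartite graphs, whereas no description of the faces of $\phi_n$ is available.
Our lower bounds rest instead on the following lemma, according to which every large Boolean quadratic face of $\phi_n$ consists of independent switches on disjoint subsets of $[n]=\{1,\dots,n\}$.
For $\bm{x}\in\{0,1\}^r$ we put $x_0=0$ and write $\oplus$ for addition modulo~2.

\begin{lemma}
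\label{lem:cube}
Let $r\ge4$, and let $\bm{x}\mapsto\pi_{\bm{x}}\in S_n$ be the vertex map of an isomorphism from $\BQP(r)$ onto a face of $\phi_n$.
Then there are an index $\omega\in\{0,\dots,r\}$ and pairwise disjoint sets $D_v\subseteq[n]$, $v\in\{0,\dots,r\}\setminus\{\omega\}$, each of size at least~$2$, such that
\[
\{p\in[n] \mid \pi_{\bm{x}}(p)\ne\pi_{\bm{x}'}(p)\}
=\bigcup_{v:\ x_v\oplus x_\omega\ne x'_v\oplus x'_\omega}D_v
\qquad\text{for all }\bm{x},\bm{x}'\in\{0,1\}^r.
\]
\end{lemma}

If projections of faces are allowed, then the number of Boolean variables can be raised from $n/2$ to almost $\log n!$.
Here and below $\log$ is the binary logarithm.

\begin{theorem}
\label{thm:proj}
There is a constant $C$ such that the following holds for all sufficiently large $n$ and $m=\lceil n\log n-Cn\log\log n\rceil$.

\textup{(a)} The polytope $\BQP(m)$ is a projection of a face of $\phi_n$.

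\textup{(b)} The polytope $\phi_n$ has a 3-neighborly face with at least $2^m$ vertices.
\end{theorem}

Neither statement can hold with $m>\log n!$, so both are optimal up to a factor $1+o(1)$ in $m$.
Part (b) should be compared with the 3-neighborly face with $2^{\lfloor n/2\rfloor}$ vertices constructed in~\cite{Maksimenko:2017}.
It also shows that Theorem~\ref{thm:qap}(b) cannot be obtained by counting the vertices of 3-neighborly faces.
Part (a), together with the lower bound $1.5^m$ on the extension complexity of $\BQP(m)$~\cite{Kaibel:2015}, implies that the extension complexity of $\phi_n$ is $2^{\Theta(n\log n)}$.
The idea of storing $\Theta(\log n)$ bits in the image of each vertex is familiar from the conditional running time bounds for subgraph isomorphism of Cygan et al.~\cite{Cygan:2017}.

\section{Proofs}

We identify the vertices of $\phi_n$ and $\QAP(k)$ with permutations, and those of $\BQP(r)$ with vectors $\bm{x}\in\{0,1\}^r$.
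Elements of $[n]$ are called \emph{points}.
A function on the vertices of a polytope is \emph{affine} if it is an affine function of their coordinates.
Thus the faces are the zero sets of nonnegative affine functions.
A bijection between two vertex sets gives an affine isomorphism exactly when it identifies their spaces of affine functions.

The coordinate $z_{e,e'}$ of $\pi\in\phi_n$ is the indicator of $\pi(e)=e'$, where $e,e'$ are edges of $K_n$.
Let $y_{pa}$ be the indicator of $\pi(p)=a$.
Then
\begin{gather}
z_{\{p,q\},\{a,b\}}=y_{pa}y_{qb}+y_{pb}y_{qa}, \label{eq:z}\\
\sum_{e\ni p}\ \sum_{e'\ni a}z_{e,e'}=1+(n-2)y_{pa}. \label{eq:y}
\end{gather}
Indeed, the number of edges at $p$ that are sent to edges at $a$ is $n-1$ if $\pi(p)=a$, and is $1$ otherwise.
Hence $y_{pa}$ is affine on $\phi_n$, and by forbidding some images of points or edges we always obtain a face.

On the face of $\phi_{n+1}$ given by $\pi(n+1)=n+1$, every coordinate involving the point $n+1$ equals $0$ or some $y_{pa}$ with $p,a\in[n]$.
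By~\eqref{eq:y}, this face is affinely isomorphic to $\phi_n$.
Therefore any face of $\phi_n$ also occurs in all the subsequent Young polytopes.

\begin{proof}[\normalfont\textbf{Proof of Theorem~\ref{thm:qap}(a)}]
It suffices to consider $n=2k-2$.
Split the points into two sets $R=\{1,\dots,k-1\}$ and $R'=\{1',\dots,(k-1)'\}$.
For $\sigma\in S_k$, let $\pi_\sigma$ be the involution that exchanges $i$ and $a'$ whenever $\sigma(i)=a$ and $i,a<k$, and fixes the remaining points.
The map $\sigma\mapsto\pi_\sigma$ is a bijection from $S_k$ onto the set of involutions whose 2-cycles form a matching between $R$ and $R'$ with $k-1$ or $k-2$ edges.

Let $F$ be the face of $\phi_n$ defined by the conditions
\begin{align}
\pi(p)&\ne q &&\text{for distinct $p,q$, both in $R$ or both in $R'$,} \label{eq:c1}\\
\pi(\{i,a'\})&\ne\{j,a'\} &&\text{for distinct $i,j\in R$ and all $a'\in R'$,} \label{eq:c2}\\
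\pi(\{i,j\})&\ne\{i,j\} &&\text{for distinct $i,j\in R$.} \label{eq:c3}
\end{align}
Every $\pi_\sigma$ satisfies these conditions.
Conversely, let $\pi\in F$.
If $\pi(i)=a'$, then $a'$ is not fixed, so $\pi(a')\in R$ by~\eqref{eq:c1}, and $\pi(a')=i$ by~\eqref{eq:c2}.
By~\eqref{eq:c1}, every nontrivial cycle of $\pi$ contains a step from $R$ to $R'$, so all such cycles have the form $(i\ a')$.
By~\eqref{eq:c3}, at most one point of $R$ is fixed.
Thus $F=\{\pi_\sigma\mid\sigma\in S_k\}$.

Let $u_{ia}$ be the indicator of $\sigma(i)=a$.
The last row and column of the matrix $(u_{ia})$ are affine functions of its other entries.
So the affine functions on $\QAP(k)$ are the polynomials of degree at most 2 in $u_{ia}$, $i,a<k$.
The entries of the permutation matrix of $\pi_\sigma$ have degree at most 1 in these variables.
By~\eqref{eq:z}, all coordinates of $F$ are therefore affine on $\QAP(k)$.

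In the other direction, \eqref{eq:z} and~\eqref{eq:c1} give, for $i,j,a,b<k$,
\[
u_{ia}^2=u_{ia}=y_{ia'},\qquad
u_{ia}u_{jb}=y_{ia'}y_{b'j}=z_{\{i,b'\},\{a',j\}}\quad(i\ne j,\ a\ne b).
\]
All the other products $u_{ia}u_{jb}$ vanish.
Hence the two spaces of affine functions coincide.
\end{proof}

We turn to the lower bounds.
A set of vertices of a polytope is called a \emph{support} if its complement is a face (possibly empty or improper).
Isomorphisms preserve supports.

On the cube $\{0,1\}^r$ we use the functions $s_v=(-1)^{x_v}$, $0\le v\le r$, so that $s_0=1$.
The constant $1$ and the products $s_us_v$, $u<v$, are distinct characters of the cube.
In particular, they are linearly independent.
A \emph{triangle set} with distinct indices $u,v,w\in\{0,\dots,r\}$ is a set of the form $\{\bm{x}\mid s_us_v=\alpha,\ s_us_w=\beta\}$, where $\alpha,\beta\in\{\pm1\}$.
Its indicator is
\begin{equation}
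\label{eq:tri}
\tfrac14\,(1+\alpha s_us_v+\beta s_us_w+\alpha\beta s_vs_w).
\end{equation}

\begin{lemma}
\label{lem:supp}
For $r\ge2$, a nonempty support of $\BQP(r)$ has at least $2^{r-2}$ elements.
If it has exactly $2^{r-2}$ elements, then it is a triangle set.
\end{lemma}

\begin{proof}
We use a classical property of Reed--Muller codes~\cite[Ch.~13]{MacWilliams:1977}.
A nonzero multilinear polynomial of degree at most 2 over $\mathbb{F}_2$ takes the value 1 on at least $2^{r-2}$ vectors of $\mathbb{F}_2^r$, and in the case of equality these vectors form an affine subspace of codimension~2.

A nonempty support has the form $T=\{\bm{x}\mid Q(\bm{x})>0\}$, where $Q$ is a multilinear polynomial of degree at most 2 that is nonnegative on the cube.
Since $\BQP(r)$ is a rational polytope, we may take the coefficients of $Q$ to be integers with greatest common divisor 1.
The reduction of $Q$ modulo 2 is then nonzero and vanishes outside $T$.
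So $|T|\ge2^{r-2}$, and in the case of equality
\[
T=\{\bm{x}\mid\chi_A=\alpha,\ \chi_B=\beta\},\qquad\text{where }\chi_A=\prod_{v\in A}s_v,
\]
for some distinct nonempty $A,B\subseteq[r]$ and some signs $\alpha,\beta$.

Each of $\chi_A$, $\chi_B$, $\chi_{A\triangle B}$ is constant on $T$, and hence is not orthogonal to $Q$.
As $\deg Q\le2$, each of the sets $A$, $B$, $A\triangle B$ has one or two elements.
Add the index $0$ to those with one element.
We get three pairs, each of which is the symmetric difference of the other two.
They are the sides of a triangle, as required.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Lemma~\ref{lem:cube}}]
Put $N=2^r$.
The sets
\[
Y(p,a)=\{\bm{x}\mid\pi_{\bm{x}}(p)=a\},\qquad
Z(e,e')=\{\bm{x}\mid\pi_{\bm{x}}(e)=e'\}
\]
are supports of $\BQP(r)$.
By Lemma~\ref{lem:supp}, each of them is empty or has at least $N/4$ elements.

\emph{Step 1. Every point has at most two images and at most two preimages.}
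Suppose that the set $A=\{\pi_{\bm{x}}(p)\mid\bm{x}\in\{0,1\}^r\}$ has at least three elements.
Note that $|A|\le4$.
Choose $a\in A$ such that $L=Y(p,a)$ has fewer than $N/2$ elements.
For $b\notin A$ and $q\ne p$ we have
\[
Z(\{p,q\},\{a,b\})=L\cap Y(q,b).
\]
As $q$ varies, these sets partition $L$, so only one of them is nonempty.
Thus $\pi_{\bm{x}}^{-1}(b)$ is constant on $L$ for every $b\notin A$.
It follows that the permutations $\pi_{\bm{x}}$, $\bm{x}\in L$, differ only in a bijection from a fixed set of $|A|-1$ points onto $A\setminus\{a\}$.
Hence
\[
4\le N/4\le|L|\le(|A|-1)!\le6.
\]
This forces $|A|=4$ and $N=16$.
All four sets $Y(p,b)$, $b\in A$, then have exactly four elements, and the description just given applies to each of them.

Let $q\ne p$ and $b\in A\setminus\{a\}$.
The set $Z(\{p,q\},\{a,b\})$ is the union of $L\cap Y(q,b)$ and $Y(p,b)\cap Y(q,a)$.
Each of these has at most two elements, because only two bijections between two 3-element sets have a prescribed value at a prescribed point.
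So $L\cap Y(q,b)$ has exactly two elements whenever it is nonempty.
Consequently, if one of the six bijections occurs on $L$, then so do the three bijections that differ from it by a transposition.
Then all six occur, contrary to $|L|=4$.

Inversion of permutations is an automorphism of $\phi_n$, so the claim about preimages follows as well.

\emph{Step 2. Reduction to two-valued functions.}
Consider the bipartite graph on two copies of $[n]$ whose edges are the pairs $(p,a)$ with $Y(p,a)\ne\emptyset$.
Its degrees are at most 2, and every edge lies in a perfect matching.
Therefore its components are single edges and even cycles.
Each cycle contains at least two points on either side and has two perfect matchings.
Let $H_j(\bm{x})\in\{\pm1\}$ indicate which matching of the $j$th cycle is used by $\pi_{\bm{x}}$.
The functions $H_j$ are nonconstant, and together they determine $\bm{x}$.

Every set $\{H_j=\alpha\}$ has the form $Y(p,a)$.
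For $j\ne l$, every set $\{H_j=\alpha,\ H_l=\beta\}$ has the form $Z(\{p,q\},\{a,b\})$, where $(p,a)$ is an edge of the $j$th cycle and $(q,b)$ is an edge of the $l$th one.
If $\{H_j=\alpha\}$ had fewer than $N/2$ elements, then all the $H_l$ would be constant on it.
It would then have just one element, which is less than $N/4$.
So each $H_j$ takes either value exactly $N/2$ times.

It follows that if one of the four sets $\{H_j=\alpha,\ H_l=\beta\}$ is empty, then $H_l=\pm H_j$.
If $H_l\ne\pm H_j$, then all four have exactly $N/4$ elements, and they are triangle sets by Lemma~\ref{lem:supp}.

\emph{Step 3. Each $H_j$ has the form $\pm s_us_v$.}
Let $T$ and $T'$ be disjoint triangle sets, and let $H$ equal $1$ on $T\cup T'$ and $-1$ elsewhere.
The sets $T$ and $T'$ share at least two indices, since otherwise their defining equations would have a common solution.
If they share all three, then~\eqref{eq:tri} gives $H=\pm s_us_v$ for two of these indices.
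If their indices are $u,v,w$ and $u,v,w'$ with $w\ne w'$, then they prescribe opposite values of $s_us_v$, and
\begin{equation}
\label{eq:four}
H=\tfrac12\,(\pm s_us_w\pm s_vs_w\pm s_us_{w'}\pm s_vs_{w'}).
\end{equation}
For every $j$ there is an $l$ with $H_l\ne\pm H_j$.
By Step 2, the function $H_j$ is thus of one of these two types.

Suppose that $H_j$ has the form~\eqref{eq:four}, and take any $l$ with $H_l\ne\pm H_j$.
The function $H_l$ splits each of the sets $\{H_j=1\}$ and $\{H_j=-1\}$ into two triangle sets.
Since the expansions of $H_j$ and $-H_j$ in characters are unique, the indices of all four triangle sets lie in $\{u,v,w,w'\}$.
Hence every $H_l$ is a function of $s_us_v$, $s_us_w$ and $s_us_{w'}$.
But then $N\le8$, a contradiction.

\emph{Step 4.}
To each $H_j=\pm s_us_v$ assign the pair $\{u,v\}$.
If $H_j$ and $H_l$ have different pairs, then $(1+H_j+H_l+H_jH_l)/4$ is the indicator of a triangle set.
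Comparison with~\eqref{eq:tri} shows that the two pairs intersect.
Since the $H_j$ determine $\bm{x}$, there are at least $r\ge4$ different pairs.
Four or more pairwise intersecting pairs have a common element $\omega$.
Only $r$ pairs contain $\omega$, so all of them occur.
It remains to let $D_v$ be the set of points $p$ on the domain side of the cycles with the pair $\{v,\omega\}$.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Theorem~\ref{thm:bqp}}]
For $k\ge4$, Lemma~\ref{lem:cube} produces $k$ disjoint subsets of $[n]$ of size at least 2, so $n\ge2k$ is necessary.
For $k=3$ we need $n\ge4$, because $\phi_3$ has only six vertices.
For $k=2$ there is nothing to exclude.
It remains to find a face of $\phi_{n_k}$ affinely isomorphic to $\BQP(k)$.

For $k\ge4$ we recall the face of~\cite{Maksimenko:2017}.
It consists of the permutations that preserve every edge $\{2i-1,2i\}$.
Put $x_i=y_{2i-1,2i}$.
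By~\eqref{eq:z}, all coordinates have degree at most 2 in $\bm{x}$, and $x_ix_j=z_{\{2i-1,2j-1\},\{2i,2j\}}$ for $i\ne j$.

Let $k=2$.
The polytope $\phi_3$ consists of all six permutation matrices of order 3 and has dimension 4.
Its only affine dependence equates the sum of the even permutations with the sum of the odd ones.
So the four vertices with $\pi(1)\ne1$ form a tetrahedral face, and $\BQP(2)$ is a tetrahedron too.

Let $k=3$.
Consider the face of $\phi_4$ on which the image of $\{1,2\}$ is $\{1,2\}$ or $\{3,4\}$.
Put $\varepsilon=1$ in the first case and $\varepsilon=-1$ in the second.
Encode an edge $\{a,b\}$ with $a\in\{1,2\}$, $b\in\{3,4\}$ by the signs $((-1)^a,(-1)^b)$, and let $(\alpha,\beta)$ be the code of $\pi(\{1,3\})$.
Then $\pi\mapsto(\varepsilon,\alpha,\beta)$ is a bijection from the face onto $\{\pm1\}^3$.
The images of $\{2,4\}$, $\{1,4\}$ and $\{2,3\}$ have the codes
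\[
(-\alpha,-\beta),\qquad(\varepsilon\alpha,-\varepsilon\beta),\qquad(-\varepsilon\alpha,\varepsilon\beta).
\]
Hence the coordinates span the same space as $1,\varepsilon,\alpha,\beta,\alpha\beta,\varepsilon\alpha,\varepsilon\beta$.
This is the space of affine functions on $\BQP(3)$.
\end{proof}

For quadratic assignment polytopes we need one more lemma.
Its proof is standard.
The second half is the argument of Ellis, Friedgut and Pilpel~\cite{Ellis:2011} for functions of degree one (see also~\cite[Theorem~6.3]{Dafni:2020}).

\begin{lemma}
\label{lem:deg1}
Let $k\ge4$, and let $f\colon S_k\to\{0,1\}$ satisfy $f(\id)=1$ and
\begin{equation}
\label{eq:square}
f(\sigma)-f(\sigma t)-f(\sigma t')+f(\sigma tt')=0
\end{equation}
for all $\sigma\in S_k$ and all disjoint transpositions $t,t'$.
Then there is an $i\in[k]$ such that $f(\sigma)=1$ whenever $\sigma(i)=i$.
\end{lemma}

\begin{proof}
Regard $f$ as the element $\sum_\sigma f(\sigma)\sigma$ of the group algebra.
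Then~\eqref{eq:square} says that $f\cdot(1-t)(1-t')=0$.
So in the irreducible module $S^\lambda$ the element $f$ annihilates the sum of the images of all the operators $(1-t)(1-t')$.
This sum is a submodule.
It is nonzero if and only if the module of the conjugate partition $\lambda'$ has a nonzero vector fixed by two disjoint transpositions.
By Young's rule, this happens if and only if $\lambda'$ dominates $(2,2,1^{k-4})$, that is, for all $\lambda$ except $(k)$ and $(k-1,1)$.
Thus $f$ acts as zero on all irreducible modules other than these two, which are the constituents of the natural permutation module.
By Fourier inversion, $f(\sigma)$ is a linear function of the permutation matrix of $\sigma$.

By Birkhoff's theorem, this linear function is nonnegative on all doubly stochastic matrices.
The Farkas lemma now gives $f(\sigma)=\sum_i\mu_{i,\sigma(i)}$ with all $\mu_{ia}\ge0$ (a nonnegative constant term can be absorbed into one row of $\mu$).
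Since $f(\id)=1$, some $\mu_{ii}$ is positive.
Then $f(\sigma)>0$ whenever $\sigma(i)=i$.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Theorem~\ref{thm:qap}(b)}]
Let $k\ge8$ and $n\le2k-3$.
Suppose that $\sigma\mapsto\pi_\sigma$ is the vertex map of an isomorphism from $\QAP(k)$ onto a face of $\phi_n$.
For a transposition $t\in S_k$ put
\[
\Delta(\sigma,t)=\{p\in[n]\mid\pi_{\sigma t}(p)\ne\pi_\sigma(p)\}.
\]

Let $t_1,\dots,t_4$ be pairwise disjoint transpositions.
We call the set of permutations $\sigma t_1^{x_1}\cdots t_4^{x_4}$, $\bm{x}\in\{0,1\}^4$, a \emph{cube} through $\sigma$ with generators $t_1,\dots,t_4$.
It is a face of $\QAP(k)$, defined by the vanishing of some entries of the permutation matrix.
The other entries are $1$, $x_i$ and $1-x_i$, so this face is affinely isomorphic to $\BQP(4)$.
Lemma~\ref{lem:cube} therefore applies to every cube.
It shows that the sets $\Delta(\tau,t_i)$ are nonempty and do not depend on the vertex $\tau$ of the cube, and that there are two possibilities.
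\begin{itemize}
\item[(i)] $\omega=0$.
The four sets $\Delta(\tau,t_i)$ are pairwise disjoint, and each $\pi_\tau(p)$ depends on at most one of $x_1,\dots,x_4$.
\item[(ii)] $\omega\ne0$.
The set $\Delta(\tau,t_\omega)$ strictly contains the other three, which are pairwise disjoint.
For every $p$, the set $\{\pi_\tau(p),\pi_{\tau t_\omega}(p)\}$ does not depend on the vertex $\tau$.
\end{itemize}
In case (ii) we call $t_\omega$ the \emph{center} of the cube.

We first rule out (ii).
Say that $t$ is \emph{dominant} at $\sigma$ if
\begin{equation}
\label{eq:dom}
\Delta(\sigma,t)\supsetneq\Delta(\sigma,t')
\end{equation}
for some transposition $t'$ disjoint from $t$.
The center of a cube is dominant at all its vertices.
Suppose that~\eqref{eq:dom} holds.
Then $t$ is the center of every cube through $\sigma$ that has $t$ and $t'$ among its generators.
Since $k\ge8$, any three pairwise disjoint transpositions can be extended to four.
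So~\eqref{eq:dom} remains true when $t'$ is replaced by any transposition disjoint from both $t$ and $t'$.
On the $k-2\ge6$ symbols fixed by $t$, any two intersecting transpositions are disjoint from a third one.
Hence~\eqref{eq:dom} holds for all $t'$ disjoint from $t$.

Thus $t$ is the center of every cube through $\sigma$ that has $t$ as a generator.
If $t''$ is equal to $t$ or disjoint from $t$, then $\sigma t''$ lies in such a cube.
So $t$ is dominant at $\sigma t''$, and the sets $\{\pi_\tau(p),\pi_{\tau t}(p)\}$ are the same for $\tau=\sigma$ and $\tau=\sigma t''$.
Let $K$ be the group generated by all such $t''$; it has order $2(k-2)!$.
By induction,
\[
\pi_\tau(p)\in\{\pi_\sigma(p),\pi_{\sigma t}(p)\}\qquad\text{for all }\tau\in\sigma K,\ p\in[n].
\]
The union of two perfect matchings of $K_{n,n}$ contains at most $2^{\lfloor n/2\rfloor}$ perfect matchings.
We obtain $2(k-2)!\le2^{\lfloor n/2\rfloor}\le2^{k-2}$, which is false.

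So every cube is of type (i).
Fix a point $p$, and let $f(\sigma)$ be the indicator of $\pi_\sigma(p)=\pi_{\id}(p)$.
On each cube $f$ depends on at most one variable, so it satisfies~\eqref{eq:square}.
By Lemma~\ref{lem:deg1}, we can choose $i(p)\in[k]$ such that
\begin{equation}
\label{eq:cert}
\pi_\sigma(p)=\pi_{\id}(p)\qquad\text{whenever $\sigma$ fixes $i(p)$.}
\end{equation}

Let the \emph{weight} of $i\in[k]$ be the number of points $p$ with $i(p)=i$, and let $I\subset[k]$ consist of three elements of smallest weights.
If their total weight were at least 4, then one of them, and hence every element outside $I$, would have weight at least 2.
This would give
\[
n\ge4+2(k-3)=2k-2.
\]
So there are at most three points $p$ with $i(p)\in I$.

Consider the six permutations $\sigma$ that fix all elements outside $I$.
By~\eqref{eq:cert}, their images $\pi_\sigma$ agree outside a set $D$ of at most three points.
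These images are distinct, so $|D|=3$ and they realize all six bijections from $D$ onto $\pi_{\id}(D)$.
Split them into two triples according to parity.
In either triple, each point of $D$ receives each of its three images exactly once.
The image of any edge is determined by the image of a single point of $D$: for an edge inside $D$, take the third point of $D$.
Therefore the two triples of vertices of $\phi_n$ have equal sums, just as in $\phi_3$~\cite{Maksimenko:2017}.
So neither triple is a face.
This contradicts the 3-neighborliness of $\QAP(k)$.
\end{proof}

It remains to prove Theorem~\ref{thm:proj}.
The coordinates~\eqref{eq:z} contain the products $y_{pa}y_{qb}$ only in symmetrized form.
We recover the products that we need by imposing a small number of checksums.

Let $g,h\ge2$.
Take $[g]\times[h]$ as the set of points, and let $B$ be the face of $\phi_{gh}$ formed by the permutations that preserve every \emph{block} $\{\gamma\}\times[h]$.
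Let $M\le h$, and fix functions $f_j\colon[h]\to\{0,1\}^\ell$, $j\in[M]$.
For $\pi\in B$ define $\bm{b}(\pi)\in\{0,1\}^{gM\ell}$ as follows: if $j\in[M]$ and $\pi(\gamma,j)=(\gamma,a)$, then $b_{\gamma jt}$ is the $t$th bit of $f_j(a)$.

\begin{lemma}
\label{lem:check}
For any nonzero reals $\alpha_1,\dots,\alpha_g$ and any reals $c_{jt}$, the set $F$ of all $\pi\in B$ satisfying
\begin{equation}
\label{eq:check}
\sum_{\gamma\in[g]}\alpha_\gamma b_{\gamma jt}=c_{jt},\qquad j\in[M],\ t\in[\ell],
\end{equation}
is a face of $\phi_{gh}$.
The map $\pi\mapsto\bm{b}(\pi)\otimes\bm{b}(\pi)$ is affine on $F$.
\end{lemma}

\begin{proof}
Each bit $b_{\gamma jt}=b_{\gamma jt}^2$ is a sum of functions $y_{pa}$ and so is affine.
If $p,a$ lie in one block and $q,a'$ in another, then $y_{pa}y_{qa'}=z_{\{p,q\},\{a,a'\}}$ on $B$ by~\eqref{eq:z}.
Hence the product of two bits from different blocks is affine on $B$.
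It follows that
\[
\sum_{j,t}\Bigl(\sum_\gamma\alpha_\gamma b_{\gamma jt}-c_{jt}\Bigr)^2
\]
is a nonnegative affine function on $B$.
Its zero set is $F$, so $F$ is a face.
On $F$, the product of two bits from the same block is affine as well, because
\[
\alpha_\gamma\, b_{\gamma jt}\,b_{\gamma j't'}
=c_{jt}\,b_{\gamma j't'}-\sum_{\delta\ne\gamma}\alpha_\delta\, b_{\delta jt}\,b_{\gamma j't'}.
\qedhere
\]
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Theorem~\ref{thm:proj}}]
Let $n$ be large and $d=\lceil\log n\rceil$.
In both parts $h=\lfloor n/g\rfloor$, so that $\phi_{gh}$ is a face of $\phi_n$.

(a) Put
\[
d'=\lceil\log(d+1)\rceil,\qquad g=d+d',\qquad M=h-\lceil h/d\rceil,\qquad
\ell=\Bigl\lfloor\log\frac{h}{4d\ln h}\Bigr\rfloor.
\]
Then $2\le2^\ell\le h$ and $(h-M)2^{-\ell}\ge4\ln h$.
We claim that the $f_j$ can be chosen so that for any $\xi_1,\dots,\xi_M\in\{0,1\}^\ell$ there are distinct $a_1,\dots,a_M\in[h]$ with $f_j(a_j)=\xi_j$ for all $j$.

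Choose all the values $f_j(a)$ independently and uniformly at random.
If the required property fails, then Hall's theorem gives a set $J\subseteq[M]$ of some size $s\ge1$, strings $\xi_j$, $j\in J$, and a set $A\subset[h]$ of size $s-1$ such that $f_j(a)\ne\xi_j$ for all $j\in J$ and $a\notin A$.
For a given $s$ there are at most $h^{3s}$ choices of these data.
For each choice the event has probability
\[
(1-2^{-\ell})^{s(h-s+1)}\le\exp\bigl(-s(h-M)2^{-\ell}\bigr)\le h^{-4s}.
\]
Since $\sum_{s\ge1}h^{-s}<1$, the claim follows.

An injection $[M]\to[h]$ extends to a permutation of $[h]$.
So, with these $f_j$, the vector $\bm{b}$ takes all $2^{gM\ell}$ values on $B$.
Apply Lemma~\ref{lem:check} with $c_{jt}=0$, $\alpha_\gamma=1$ for $\gamma\le d$, and $\alpha_{d+i}=-2^{i-1}$ for $i\in[d']$.
Then~\eqref{eq:check} says that the last $d'$ blocks hold the binary digits of the sums $\sum_{\gamma\le d}b_{\gamma jt}$.
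These sums are less than $2^{d'}$, so the $dM\ell$ bits of the first $d$ blocks take all possible values on $F$.
By Lemma~\ref{lem:check}, their pairwise products define an affine map from $F$ onto $\BQP(dM\ell)$.
Finally,
\[
dM=n\Bigl(1-O\Bigl(\frac{\log\log n}{\log n}\Bigr)\Bigr),\qquad
\ell=\log n-O(\log\log n).
\]
Hence $dM\ell\ge m$ if $C$ is large enough, and we discard the extra variables.

(b) Put $g=d$, $M=h$, $\ell=\lceil\log h\rceil$, and $\alpha_1=\dots=\alpha_g=1$.
Let all the $f_j$ be injective, so that $\bm{b}$ is injective on $B$.
The left-hand sides of~\eqref{eq:check} take values in $\{0,\dots,g\}$, and there are $h\ell\le n$ of them.
By the pigeonhole principle, for some choice of the $c_{jt}$ the face $F$ has at least $(h!)^g/(g+1)^n$ vertices.
Thus
\[
\log|F|\ge gh\log(h/e)-n\log(g+1)=n\log n-O(n\log\log n).
\]
By Lemma~\ref{lem:check}, an affine map sends the vertices of $F$ to distinct vertices of $\BQP(gh\ell)$.
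The images of any three vertices form a face of $\BQP(gh\ell)$.
The preimage of that face is a face of $F$ with exactly these three vertices.
So $F$ is 3-neighborly.
\end{proof}

\end{document}
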